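# A direct convergence proof for stochastic fictitious play with continuous action sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perkins and Leslie proved that stochastic fictitious play converges almost surely to the set of logit equilibria in two-player zero-sum games with continuous action sets. Their proof develops stochastic approximation on a Banach space and analyses a differential equation on measures. We give a short proof in discrete time, using one Taylor estimate, the strong law for bounded martingale differences and weak compactness. The rewards need only be continuous, and the argument also shows that the logit equilibrium exists and is unique, without a fixed point theorem. The same calculation gives convergence in negative semi-definite single population games.

*JEL classification:* C72; C73; D83

*Keywords:* Stochastic fictitious play; Continuous action sets; Logit equilibrium; Zero-sum games

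## 1. Introduction

Prices, bids and effort levels are naturally chosen from a continuum, so it matters whether the standard results on learning in games hold beyond finite action sets. One such result concerns the stochastic fictitious play of Fudenberg and Kreps [5], which Hofbauer and Sandholm [10] and Hofbauer and Hopkins [9] show to converge in finite zero-sum games. Perkins and Leslie [16, Theorem 4.7] prove the corresponding theorem for logit responses when the action sets are compact intervals.

The obstacle in the continuous case is that the usual Lyapunov function contains an entropy term, which is infinite at every empirical distribution. Perkins and Leslie therefore work indirectly. They carry the asymptotic pseudo-trajectory method of Benaïm [2] to signed measures, controlling the noise by smoothing it into $L^2$. Building on Lahkar and Riedel [12], they then construct the logit best response flow, find an equilibrium by Schauder's theorem, differentiate the Lyapunov function on a compact set of densities, and extend the conclusion to all initial measures.

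We are not aware of another proof of this theorem, although several later papers treat neighbouring problems. Balandat et al. [1] show that no-regret play converges to the Nash equilibria of a continuous zero-sum game, but at a fixed logit noise level their regret bound is linear in time. Lascu et al. [13] obtain exponential convergence of the flow from absolutely continuous initial measures, and Kim et al. [11] study related Langevin algorithms. The calculation closest to ours is that of Zhao and Zhu [18, Theorem 4.2], who derive a one-step inequality for the usual Lyapunov function in finite games. Their inequality holds near the equilibrium, where the entropy is smooth, and they rely on [10] to bring the process there.

We replace the entropy by one of its affine bounds, taken from the variational formula of Donsker and Varadhan [4]. The resulting function is finite and smooth at every belief, so it can be followed along the process itself. The bound is varied only after passing to a limit point, much as in the device of Minty [14]. Expanding the smoothed best response value and summing over time is also a familiar idea, from the consistency results of Fudenberg and Levine [6,7] and the dual averaging method of Nesterov [15]. Our contribution is to combine these ideas into a complete proof which uses no result of [16].

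Section 2 sets out the model, and Section 3 gives the one estimate that we need. The convergence theorem is proved in Section 4. The rest is supplementary: Section 5 treats single population games, Section 6 gives two examples, Section 7 discusses the scope of the method, and Appendix A applies it in continuous time.

## 2. Stochastic fictitious play in a zero-sum game

Players $i=1,2$ choose actions from compact intervals $A^i\subset\mathbb R$ of positive length. Player 1 receives $r(x^1,x^2)$ and Player 2 receives $-r(x^1,x^2)$, where $r$ is continuous. We extend $r$ to finite signed measures by integration.

Let $\Delta$ be the set of pairs $\sigma=(\sigma^1,\sigma^2)$ of Borel probability measures on $A^1$ and $A^2$. Let $\mathcal C$ be the space of pairs $f=(f^1,f^2)$ of continuous functions on these sets. For $f\in\mathcal C$ and any pair $\sigma$ of finite signed measures, write

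$$\langle f,\sigma\rangle:=\sum_i\int_{A^i}f^i\,\mathrm d\sigma^i,\qquad \|f\|:=\sum_i\max_{A^i}|f^i|.$$

We say that $\sigma_n\to\sigma$ *weakly* if $\langle f,\sigma_n\rangle\to\langle f,\sigma\rangle$ for all $f\in\mathcal C$. On $\Delta$ this is the same as convergence in the bounded Lipschitz norm used in [16].

Fix a noise level $\eta>0$, and collect the scaled rewards against $\sigma$ in the pair

$$R\sigma:=\eta^{-1}\big(r(\cdot,\sigma^2),\,-r(\sigma^1,\cdot)\big)\in\mathcal C .$$

The map $R$ is linear, and $\eta\langle R\sigma,\rho\rangle=r(\rho^1,\sigma^2)-r(\sigma^1,\rho^2)$. Hence

$$\langle R\sigma,\rho\rangle=-\langle R\rho,\sigma\rangle,\qquad\text{and in particular}\qquad\langle R\sigma,\sigma\rangle=0. \tag{2.1}$$

For $f\in\mathcal C$, let $G(f)\in\Delta$ be the pair whose $i$th member has density $e^{f^i(x)}/\int_{A^i}e^{f^i(y)}\,\mathrm dy$.

**Definition 2.1.** *The logit best response to $\sigma$ is $L(\sigma):=G(R\sigma)$. A logit equilibrium is a pair $\pi\in\Delta$ with $L(\pi)=\pi$.*

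Given $\sigma_0\in\Delta$ and $c>0$, the beliefs in *stochastic fictitious play* are

$$\sigma_{n+1}=\sigma_n+\frac1{n+c}\big[\delta_{x_{n+1}}-\sigma_n\big],\qquad n\ge0. \tag{2.2}$$

Here $\delta_{x_{n+1}}$ is the pair of Dirac measures at the actions played. Conditionally on the history $\mathcal F_n$ of the first $n$ rounds, the action $x^i_{n+1}$ has law $L(\sigma_n)^i$.

Writing $\hat\sigma_n:=n^{-1}\sum_{j=1}^n\delta_{x_j}\in\Delta$, the recursion has the solution

$$\sigma_n=\hat\sigma_n+\frac{c-1}{n+c-1}\,(\sigma_0-\hat\sigma_n),\qquad n\ge1. \tag{2.3}$$

Thus the beliefs are bounded in total variation by a deterministic constant, and they differ from elements of $\Delta$ by $O(1/n)$. If $c<1$ they may be signed measures, which the proof allows.

## 3. The log-partition function

For $f\in\mathcal C$ define

$$\Lambda(f):=\sum_i\log\int_{A^i}e^{f^i(x)}\,\mathrm dx .$$

It is immediate that $|\Lambda(f)-\Lambda(g)|\le\|f-g\|$. The next estimate is the standard one behind the inequality of Hoeffding [8].

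**Lemma 3.1.** *For all $f,g\in\mathcal C$,*

$$0\;\le\;\Lambda(f)-\Lambda(g)-\langle f-g,G(g)\rangle\;\le\;\tfrac12\|f-g\|^2. \tag{3.1}$$

*If the middle expression is zero then $G(f)=G(g)$.*

**Proof.** Put $h=f-g$ and $\varphi(t)=\Lambda(g+th)$. Differentiation under the integral gives

$$\varphi'(t)=\langle h,G(g+th)\rangle,\qquad \varphi''(t)=\sum_i\operatorname{Var}_{G(g+th)^i}(h^i)\in\big[0,\|h\|^2\big].$$

By Taylor's theorem the middle expression equals $\varphi''(t)/2$ for some $t\in(0,1)$. If it is zero then each $h^i$ is almost everywhere constant, so $G(f)=G(g)$. □

We also use two textbook facts, for which see Billingsley [3] and Williams [17, Chapter 12] respectively.

**(F1)** On a compact metric space, the continuous functions are separable in the supremum norm, and every sequence of probability measures has a subsequence converging weakly to a probability measure.

**(F2)** If $\{\xi_n\}$ is a uniformly bounded martingale difference sequence, then $n^{-1}\sum_{j=1}^n\xi_j\to0$ almost surely. Moreover, $\sum_n\alpha_n\xi_n$ converges almost surely for any deterministic sequence with $\sum_n\alpha_n^2<\infty$.

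## 4. Convergence in zero-sum games

### 4.1. A family of Lyapunov functions

For each $f\in\mathcal C$ define

$$V_f(\sigma):=\Lambda(R\sigma)+\langle f,\sigma\rangle-\Lambda(f).$$

**Proposition 4.1.** *For each $f\in\mathcal C$, the beliefs (2.2) satisfy $\limsup_{n}V_f(\sigma_n)\le0$ almost surely.*

**Proof.** Fix $n$, and write $\sigma=\sigma_n$, $p=G(R\sigma)$, $\delta=\delta_{x_{n+1}}$ and $\alpha=1/(n+c)$. The upper bound in (3.1), with $g=R\sigma$, gives

$$V_f(\sigma_{n+1})-V_f(\sigma)\le\alpha\big[\langle R(\delta-\sigma),p\rangle+\langle f,\delta-\sigma\rangle\big]+K\alpha^2, \tag{4.1}$$

where the constant $K$ bounds $\frac12\|R(\delta-\sigma)\|^2$ for all $n$ and all outcomes.

In the bracket, split $\delta-\sigma$ as $(\delta-p)+(p-\sigma)$. By (2.1) the first part contributes

$$\xi_{n+1}:=\langle f-Rp,\,\delta-p\rangle .$$

This is uniformly bounded, and $\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0$ because $x^i_{n+1}$ has conditional law $p^i$. By (2.1) and the lower bound in (3.1), the second part contributes

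$$\begin{aligned}\langle R(p-\sigma),p\rangle+\langle f,p-\sigma\rangle&=\langle f-R\sigma,p\rangle-\langle f,\sigma\rangle\\&\le\Lambda(f)-\Lambda(R\sigma)-\langle f,\sigma\rangle=-V_f(\sigma).\end{aligned} \tag{4.2}$$

Multiplying (4.1) by $n+c$ therefore gives

$$(n+c)V_f(\sigma_{n+1})\le(n+c-1)V_f(\sigma_n)+\xi_{n+1}+\frac K{n+c}.$$

These inequalities telescope to

$$(n+c-1)V_f(\sigma_n)\le(c-1)V_f(\sigma_0)+\sum_{j=1}^n\xi_j+\sum_{j=0}^{n-1}\frac K{j+c}.$$

By (F2) the right-hand side is almost surely $o(n)$. □

### 4.2. Logit equilibria

**Proposition 4.2.**

*(i) If $\pi\in\Delta$ and $V_f(\pi)\le0$ for all $f\in\mathcal C$, then $\pi$ is a logit equilibrium.*

*(ii) There is at most one logit equilibrium.*

**Proof.** (i) Take $f=R\pi+\varepsilon h$, with $h\in\mathcal C$ and $\varepsilon>0$. Since $\langle R\pi,\pi\rangle=0$, the hypothesis and the upper bound in (3.1) give

$$\varepsilon\langle h,\pi\rangle\le\Lambda(R\pi+\varepsilon h)-\Lambda(R\pi)\le\varepsilon\langle h,L(\pi)\rangle+\tfrac12\varepsilon^2\|h\|^2. \tag{4.3}$$

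Divide by $\varepsilon$ and let $\varepsilon\to0$ to obtain $\langle h,\pi\rangle\le\langle h,L(\pi)\rangle$. This holds for every $h$, and so also for $-h$. Hence $\pi=L(\pi)$.

(ii) Let $\pi$ and $\rho$ be logit equilibria. By (3.1), both of the numbers

$$\Lambda(R\rho)-\Lambda(R\pi)-\langle R(\rho-\pi),\pi\rangle,\qquad\Lambda(R\pi)-\Lambda(R\rho)-\langle R(\pi-\rho),\rho\rangle$$

are non-negative. Their sum is $\langle R(\rho-\pi),\rho-\pi\rangle=0$, so both vanish. Lemma 3.1 then gives $\rho=G(R\rho)=G(R\pi)=\pi$. □

### 4.3. Convergence of the beliefs

The following result contains Theorem 4.7 of [16], which assumes Lipschitz rewards and gives convergence to the set of logit equilibria.

**Theorem 4.3.** *A two-player zero-sum game with continuous rewards on compact intervals has exactly one logit equilibrium $\pi^*$ for each $\eta>0$. For every $\sigma_0\in\Delta$ and $c>0$, the beliefs (2.2) converge weakly to $\pi^*$ with probability one.*

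**Proof.** By (F1), choose a countable dense set $\mathcal D\subset\mathcal C$. With probability one, the conclusion of Proposition 4.1 holds for all $f\in\mathcal D$ at once. Fix such an outcome.

By (2.3) and (F1), every subsequence of $\{\sigma_n\}$ has a further subsequence converging weakly to some $\pi\in\Delta$. Along it, $R\sigma_n\to R\pi$ pointwise and boundedly, so $\Lambda(R\sigma_n)\to\Lambda(R\pi)$ by dominated convergence. Hence $V_f(\pi)\le0$ for all $f\in\mathcal D$, and then for all $f\in\mathcal C$ by continuity in $f$.

By Proposition 4.2, $\pi$ is a logit equilibrium and there is no other. Call it $\pi^*$. Every subsequence of $\{\sigma_n\}$ has a further subsequence converging to $\pi^*$, so the whole sequence converges to $\pi^*$. □

## 5. Single population games

Now let there be one compact interval $A$, with a continuous payoff $r$ on $A\times A$. We keep the notation above, with one component in place of two, and set $RP:=\eta^{-1}r(\cdot,P)$. Lemma 3.1 is unchanged.

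**Definition 5.1.** *The game is negative semi-definite if $r(P-Q,P-Q)\le0$, or equivalently $\langle R(P-Q),P-Q\rangle\le0$, for all probability measures $P$ and $Q$ on $A$.*

The population starts from any probability measure $P_0$ and evolves by

$$P_{n+1}=P_n+\alpha_{n+1}\big[\delta_{x_{n+1}}-P_n\big], \tag{5.1}$$

where $x_{n+1}$ has conditional law $L(P_n)$. The revising proportions $\alpha_n\in[0,1]$ are deterministic, with $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$. Perkins and Leslie [16, Theorem 5.4] prove convergence when $r$ is Lipschitz and the inequality in Definition 5.1 is strict for $P\ne Q$.

**Theorem 5.2.** *A negative semi-definite game with continuous payoffs has exactly one logit equilibrium, and the process (5.1) converges weakly to it with probability one.*

**Proof.** We use $W_f(P):=V_f(P)-\langle RP,P\rangle$ in place of $V_f$. Write $P=P_n$, $p=L(P)$, $d=\delta_{x_{n+1}}-P$ and $\alpha=\alpha_{n+1}$. Applying (3.1) and expanding the quadratic term gives, for some constant $K$,

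$$W_f(P_{n+1})-W_f(P)\le\alpha\big[\langle Rd,p-P\rangle+\langle f-RP,d\rangle\big]+K\alpha^2 .$$

By Definition 5.1 and (3.1), the conditional mean of the bracket is

$$\langle R(p-P),p-P\rangle+\langle f-RP,p-P\rangle\le\Lambda(f)-\Lambda(RP)-\langle f-RP,P\rangle=-W_f(P).$$

Hence $w_n:=W_f(P_n)$ satisfies $w_{n+1}\le(1-\alpha_{n+1})w_n+e_{n+1}$, where $e_n=\alpha_n\xi_n+K\alpha_n^2$ and $\{\xi_n\}$ is a uniformly bounded martingale difference sequence.

By (F2), almost surely the tails $t_n:=\sum_{j>n}e_j$ exist and tend to zero. Given $\varepsilon>0$, we have $t_n\le\varepsilon$ for all large $n$, and for these $n$

$$w_{n+1}+t_{n+1}-\varepsilon\le(1-\alpha_{n+1})w_n+t_n-\varepsilon\le(1-\alpha_{n+1})(w_n+t_n-\varepsilon).$$

Since $\sum_n\alpha_n=\infty$, iteration gives $\limsup_nw_n\le\varepsilon$. Thus $\limsup_nW_f(P_n)\le0$ almost surely.

If $P_n\to P$ weakly along a subsequence then $P_n\otimes P_n\to P\otimes P$ weakly, so the quadratic term passes to the limit. As in Theorem 4.3, almost surely every limit point $\pi$ satisfies $W_f(\pi)\le0$ for all $f$. For $f=R\pi+\varepsilon h$ this is exactly the first inequality in (4.3), so $\pi=L(\pi)$. The proof of Proposition 4.2(ii) needs only $\langle R(\rho-\pi),\rho-\pi\rangle\le0$, so the equilibrium is unique. Convergence follows from (F1). □

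## 6. Examples

Both games in this section are taken from [16, Section 6]. The first is continuous matching pennies, with $r(x,y)=(x-\frac12)(y-\frac12)$ on $[0,1]^2$. Let $m^i=\int(x-\frac12)\,\sigma^i(\mathrm dx)$. For the test function $f=0$ we find

$$V_0(\sigma)=\psi(m^1/\eta)+\psi(m^2/\eta),\qquad\psi(s)=\log\frac{\sinh(s/2)}{s/2},\quad\psi(0)=0.$$

The function $\psi$ is strictly increasing in $|s|$. This single case of Proposition 4.1 therefore shows that both mean actions tend to $\frac12$, and hence that the logit responses tend to the uniform distribution.

The second is the hawk–dove game on $[0,1]$, with $r(x,y)=(1+x-y)V/2-xyC/2$ and $C>V>0$. Here

$$r(P-Q,P-Q)=-\frac C2\left(\int x\,(P-Q)(\mathrm dx)\right)^2 .$$

This vanishes whenever $P$ and $Q$ have the same mean, so the game is negative semi-definite but not negative definite. Theorem 5.2 applies, and confirms the convergence seen in the simulations of [16].

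## 7. Discussion

By the Donsker–Varadhan formula, $\eta\sup_fV_f$ is the Lyapunov function used in [9,10,16]. This identity is not needed above, but it explains why the proof is short. The supremum is infinite at every empirical distribution, whereas each $V_f$ has a uniform second order expansion. Letting $n\to\infty$ before varying $f$ removes the need for a flow, for smoothing of the observed actions, and for martingales with values in a Banach space.

The proofs use no special property of intervals. They apply as written to compact metric action sets, with any finite non-zero Borel measures in place of Lebesgue measure. This includes finite and one-point action sets.

The method does depend on (2.1) or Definition 5.1. It does not replace the asymptotic pseudo-trajectory result of [16, Proposition 4.6], which holds in arbitrary $N$-player games.

## Appendix A. The logit best response dynamics

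The functions $V_f$ also give the uniform convergence in total variation of [16, Theorem 4.4], with a rate. For absolutely continuous initial measures, exponential convergence is due to Lascu et al. [13]. We return to the zero-sum setting and put $M:=2\max|r|/\eta$, so that $\|R\sigma\|\le M$ on $\Delta$.

**Proposition A.1.** *Let $\pi(t)\in\Delta$, $t\ge0$, be differentiable in total variation and satisfy $\dot\pi=L(\pi)-\pi$. Then*

$$\max_i\|\pi^i(t)-\pi^{*i}\|_{TV}\le(3M+3)e^{-t/2}.$$

**Proof.** By (3.1), $\Lambda$ is differentiable with derivative $G$. The derivative of $V_f(\pi(t))$ is therefore the left-hand side of (4.2) at $\sigma=\pi(t)$, and so $V_f(\pi(t))\le e^{-t}V_f(\pi(0))$ for every $f$.

Take $f=R\pi^*+\varepsilon h$ with $\|h\|\le1$ and $0<\varepsilon\le1$. For every $\sigma\in\Delta$,

$$V_f(\sigma)\le\|R\sigma-f\|+\|f\|\le3M+2 .$$

On the other hand, (3.1) and (2.1) give

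$$\Lambda(R\sigma)\ge\Lambda(R\pi^*)-\langle R\pi^*,\sigma\rangle,\qquad\Lambda(f)\le\Lambda(R\pi^*)+\varepsilon\langle h,\pi^*\rangle+\tfrac12\varepsilon^2,$$

so that $V_f(\sigma)\ge\varepsilon\langle h,\sigma-\pi^*\rangle-\frac12\varepsilon^2$. Combining these bounds,

$$\varepsilon\langle h,\pi(t)-\pi^*\rangle\le(3M+2)e^{-t}+\tfrac12\varepsilon^2 .$$

Set $\varepsilon=e^{-t/2}$ and take the supremum over $h$. By the Riesz representation theorem, the supremum of $\langle h,\pi(t)-\pi^*\rangle$ is the stated total variation distance. □
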